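\documentclass[11pt]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{leftmargin=*,topsep=0.2em,itemsep=0.1em}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tO}{\widetilde O}

\title{Attention at the cost of its miss curve\\[0.3em]
\large Mean-error guarantees for budget expansion with arbitrary logits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse-attention selector gets no warning when it drops the key that mattered. We determine what this costs. For an attention mask on $N$ tokens, let $F_W$ be the number of misses of the best offline cache of capacity $W$ that follows the mask by loading intervals of keys. Let $C=N+\sum_W WF_W$, summed over powers of two, be the \emph{area} under this miss curve. We give a randomised algorithm that, for arbitrary queries and keys in dimension $d$ and values of norm at most $1$, computes causal attention to mean output error $\delta$ with high probability. Its expected time is $\tO(dC/\delta)$, where $C$ is the least area of a mask that drops at most a $\delta/128$ fraction of the attention mass. The algorithm is told neither the mask nor $C$. If such a mask has at most $k$ blocks per tile at every block size, the time is $\tO(dNk^2/\delta)$. A variant with $\delta^{-3}$ in place of $\delta^{-1}$ also covers diffuse heads, and a fixed-budget variant runs during decoding and competes with every mask in hindsight. At small constant error, the area is the worst-case number of logit evaluations for each miss curve, up to logarithmic factors. Under the randomised Hitting Set conjecture, no algorithm achieves time $\mathrm{poly}(d)\,C^{1-\varepsilon}$. The guarantees are averages over the rows of one head, and we make no claim about wall time.
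\end{abstract}

\section{Introduction}

Block-sparse attention lets each query read a few blocks of keys in place of the whole prefix. A backbone such as mean pooling or Quest~\citep{quest} scores the blocks, and a selector keeps the best ones. When the scores mislead, the output is wrong and nothing in the computation says so.

\citet{rossi} treats this as a question about the value of information: when is a larger kept set worth paying for? The router proposed there doubles the budget on the query tiles with the smallest top-$k$ margin. Its regret bound assumes Gaussian score noise, concerns identification of the top $k$ blocks, and is vacuous at the noise levels that the paper measures. A bound on the attention output is left open, and the scoring pass remains quadratic in the context length. Behind these gaps is a question that involves no particular backbone or noise model. \emph{Suppose a good sparse pattern exists, but we are not told where it is, and it moves as the text proceeds. How much work does it take to do as well as that pattern?}

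\textbf{This paper.} Imagine a cache that knows the pattern in advance, holds $W$ keys, and loads them by whole intervals. Let $F_W$ be its number of misses. At constant mean error, and up to logarithmic factors, the worst-case number of logit evaluations is
\[
C \;=\; N+\sum_{W=1,2,4,\dots,N/2} W\,F_W .
\]
A miss at capacity $W$ is therefore charged only $W$ evaluations, although confirming a miss in a single row can take $N$. The difference is large. Running one cache of capacity $w$ and repairing each miss with a dense row costs $Nw+NF_w$. If $F_W\approx N/W$, this is at least of order $N^{3/2}$ for every $w$, while the area is of order $N\log N$.

\textbf{The expansion rule needs no confidence signal.} Our algorithm, the \emph{ladder}, applies Rossi's doubling recursively and at random. A row doubles its budget with probability $1/2$, doubles it again with probability $1/2$, and so on up to a dense row. Each level remembers the keys that the level above found and it lacked. Every level is thus corrected by one that is only twice as wide and is itself unreliable. The main step of the proof shows that this unreliability compounds to a factor $1+\eta$ over the whole ladder, for any chosen $\eta\in(0,1]$.

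\textbf{Contributions.}
\begin{enumerate}
\item An oracle inequality for decoding, with a bound on the attention output. It holds against every pattern in hindsight, for bounded values and for logits chosen by an adaptive adversary (Theorem~\ref{thm:online}).
\item A prefill algorithm that reaches a prescribed mean error on every input with bounded values, in time proportional to the least area up to logarithmic factors (Theorem~\ref{thm:prefill}). Proposition~\ref{prop:areas} bounds the area of the standard patterns.
\item An exchange rate between information and computation: for any finite family of selection rules, one bit of description at width $W$ costs $\tO(W)$ logit evaluations at constant error (Theorem~\ref{thm:bits}).
\item Worst-case lower bounds for masks. They match up to logarithmic factors for algorithms that access the logits by evaluating them (Theorems~\ref{thm:minimax} and~\ref{thm:sqrt}). Under the Hitting Set conjecture, the exponent of the area is optimal for all algorithms (Theorem~\ref{thm:hs}).
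\end{enumerate}

\section{Background and related work}

\subsection{Attention, probes and error}

Throughout, $N=2^J\ge256$, capacities and block sizes are powers of two, and $\tO$ hides powers of $J$. We study one causal head. Row $i$ has logits $z_i(x)=q_i\cdot k_x$ for $x\le i$, and
\[
p_i(x)=\frac{e^{z_i(x)}}{\sum_{y\le i}e^{z_i(y)}},\qquad o_i=\sum_{x\le i}p_i(x)\,v_x .
\]
All vectors have dimension at most $d$, and $\|v_x\|_2\le1$. Queries and keys are unrestricted. A \emph{probe} evaluates one logit, and time counts operations on real numbers. The \emph{mean error} of outputs $\hat o_i$ is $\frac1N\sum_i\|\hat o_i-o_i\|_2$. A \emph{selector} outputs, in each row, the attention restricted to a set of keys that it has probed in that row. Its \emph{dropped mass} is the $p_i$-mass outside that set, summed over rows.

In \emph{prefill} the whole input is given at once. In \emph{decoding}, row $i$ must be answered before row $i+1$ arrives, and each row may depend on all earlier coin tosses of the algorithm. This covers generation, where our own outputs shape later queries. We write $\Prob_i$ and $\E_i$ for conditioning on everything up to and including the arrival of row $i$.

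\subsection{Selectors and their guarantees}

\begin{itemize}
\item \textbf{Worst-case complexity.} Under standard conjectures, accurate attention with large entries needs essentially quadratic time~\citep{alman}. \citet{haverbeck} study the hardness of locating heavy keys even when rows are promised to be sparse. Subquadratic algorithms assume bounded entries~\citep{alman}, or bounds on parameters of the attention matrix once its large entries have been located~\citep{hyper}.
\item \textbf{Structured and reused selections.} MInference~\citep{minference} looks for columns, diagonals and blocks. \citet{pisa} select blocks through a pyramid. RefreshKV~\citep{refresh} rebuilds a small cache from occasional dense steps. InfiniteHiP~\citep{hip} prunes in stages and refreshes the stages at different rates, and is the closest system to the ladder in design.
\item \textbf{Certificates.} \citet{li} certifies each output by importance sampling, after scanning a quantised copy of every key. Random row audits have been used to certify a sparse pipeline on arbitrary prompt streams and to steer its thresholds~\citep{spot}. The acceptance test in Theorem~\ref{thm:prefill} is an audit of that kind.
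\end{itemize}
We know of no earlier result that, for unrestricted logits, bounds the total work in terms of the best unknown moving mask and matches the bound from below.

\subsection{Tools from caching and online learning}

Offline caching and miss curves go back to \citet{belady} and \citet{mattson}. Summing costs over geometrically growing capacities is familiar from hierarchical memory~\citep{hmm}. Lemma~\ref{lem:queue} is a resource-augmentation argument in the style of \citet{sleator}. In those models the cache is told what was requested. Here the requests are hidden and must be paid for.

Learning from randomly purchased feedback is label-efficient prediction~\citep{label}, where a purchased label is correct. Our labels come from another learner. Visiting expensive levels with geometrically small probability is the device of \citet{rhee}. The doubling of weights in Lemma~\ref{lem:vote} follows \citet{littlestone} and \citet{clarkson}. The estimator in Step~3 is a self-normalised form of that of \citet{ht}.

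\section{Method}\label{sec:method}

Steps 1 and 2 define what the algorithm competes with. Steps 3--5 define the algorithm.

\subsection{Step 1: describe a pattern by an envelope}

An \emph{envelope} $e$ assigns a number $e_i(x)\in[0,1]$ to each pair $x\le i$. Its \emph{loss} is the attention mass that it fails to dominate:
\[
L(e)=\sum_i\sum_{x\le i}p_i(x)\,\mathbf 1\bigl[p_i(x)>e_i(x)\bigr].
\]
A \emph{mask} is an envelope with values in $\{0,1\}$, and its loss is its dropped mass. Fractional values describe diffuse attention. For example, $e_i(x)=1/i$ has zero loss on a uniform head, which has no good sparse mask.

\subsection{Step 2: measure how fast the pattern moves}

A \emph{coordinate system} gives the keys $x\le i$ distinct labels in $\{1,\dots,N\}$ when row $i$ arrives. Keys and labels must be convertible into each other in constant time. We always use the position $x$ and the lag $i-x+1$. A fixed number of other systems may be added, such as the rank of $x$ under a backbone, whose own running time is then extra.

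A \emph{box} consists of a coordinate system, a dyadic interval $I$ of labels, and a height $h\in\{1,\frac12,\dots,\frac1N\}$. At step $i$ it is the function equal to $h$ on the keys with labels in $I$, and to $0$ elsewhere. Its \emph{size} is $h|I|$. Its \emph{type} is the triple (system, $|I|$, $h$).

A \emph{schedule} of capacity $W$ starts empty and holds, at each step, a set of boxes of total size at most $W$. Bringing in a box is a \emph{load}. The envelope of the schedule is the pointwise maximum of the boxes held. The schedule \emph{serves} $e$ at step $i$ if this maximum is at least $e_i$ everywhere. Define
\begin{equation}\label{eq:area}
F_W(e)=\min_{\text{schedules of capacity }W}\bigl(\#\text{loads}+\#\text{unserved steps}\bigr),\qquad
C_w(e)=N+\sum_{w\le W<N}W\,F_W(e).
\end{equation}
The \emph{miss curve} $F_W(e)$ is nonincreasing in $W$ and at most $N$. The \emph{area} is $C(e)=C_1(e)$. The algorithm never computes these quantities.

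\subsection{Step 3: read a row through an envelope}

Fix $m\ge256\ln N$. To \emph{read} row $i$ through a function $a$ with values in $[0,1]$, include each key $x$ in a set $S$ independently with probability $\pi(x)=\min\{1,m\,a(x)\}$. Probe the keys of $S$ and put
\[
\hat Z=\sum_{x\in S}\frac{e^{z_i(x)}}{\pi(x)},\qquad
\hat p(x)=\frac{e^{z_i(x)}}{\hat Z},\qquad
\hat o=\sum_{x\in S}\frac{\hat p(x)}{\pi(x)}\,v_x .
\]
The read also draws one key $X\in S$ with probabilities $\hat p(x)/\pi(x)$. If $S$ is empty, then $\hat o=0$ and no key is drawn. We say that $a$ \emph{covers} $x$ if $p_i(x)\le8a(x)$. For $\{0,1\}$-valued $a$, a read is ordinary sparse attention, and the covered keys are exactly the kept ones.

\subsection{Step 4: remember what an expansion finds}

Fix $\eta\in(0,1]$ and put $\gamma=\eta/(576J)$. The \emph{keeper} of level $W$ offers a function $a_i^W$ at step $i$. It then receives at most one \emph{report}, which is a key that it appears to have undervalued.

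The keeper has one queue for each box type of size $b\le W$, with room for $\lceil W/(\gamma b)\rceil$ entries. On a report $x$, every queue appends the unique box of its type that currently contains $x$, and discards its oldest entry if it overflows. The function $a_i^W$ is the pointwise maximum of all stored boxes. So the keeper need not decide whether $x$ belongs to a column, a diagonal, a block or a diffuse region.

\subsection{Step 5: stack the expansions}

Fix a base capacity $w\le N$. The \emph{ladder} has keepers at the levels $W=w,2w,\dots,N/2$, and sets $a_i^N\equiv1$. At step $i$ it does the following.
\begin{enumerate}
\item Read the row through $a_i^w$ and output $\hat o_i=\hat o$.
\item Draw $\xi$ uniformly from $[0,1]$. \emph{Audit} each level $W<N$ with $\xi\le w/W$: make a fresh read through $a_i^{2W}$, and report the drawn key $X$ to level $W$ if
\begin{equation}\label{eq:report}
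\hat p(X)>2\,a_i^W(X).
\end{equation}
\end{enumerate}
Reports take effect at the next step. The \emph{mask ladder} is the same algorithm with boxes of height $1$ only. It is a selector, and $m$ plays no role in it.

\paragraph{Cost accounting.} There are $O(J^2)$ types, and each queue at level $W$ has total size at most $2W/\gamma$. An audit of level $W$ therefore makes $O(mJ^2W/\gamma)$ expected probes, and it happens with probability $w/W$. The total is $O(wmJ^4/\eta)$ per row. The mask ladder has $O(J)$ types and makes $O(wJ^3/\eta)$ expected probes per row.

Sampling does not require a pass over all keys. View a queue of height $h$ as an array of cells (entry, label), and sample its cells at rate $\min\{1,mh\}$ by geometric skips. A table records the last report that stored each box. With $O(J^2)$ look-ups we find $a_i^W(x)$ and one canonical cell that attains it. We include $x$ exactly when its canonical cell is sampled. The expected amortised time per row is then $\tO(dwm/\eta)$, and $\tO(dw/\eta)$ for the mask ladder.

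\section{Results}\label{sec:results}

\subsection{Competing with every pattern}

\textbf{Setup.} Let $u_i$ be the $p_i$-mass of the keys that $a_i^w$ does not cover. For the mask ladder this is the mass dropped in row $i$. Proofs are in Appendix~\ref{app:upper}.

\textbf{Result.}

\begin{theorem}[decoding]\label{thm:online}
With probability at least $1-N^{-2}$, the ladder satisfies, for all envelopes $e$ simultaneously,
\begin{equation}\label{eq:oracle}
\sum_iu_i\;\le\;(1+\eta)\,L(e)+O\!\Bigl(\frac{J\,C_w(e)}{w}\Bigr).
\end{equation}
In every row, $\E_i\|\hat o_i-o_i\|\le4u_i+6/\sqrt m$. The mask ladder satisfies \eqref{eq:oracle} for all masks $e$ with the same probability, and always has $\|\hat o_i-o_i\|\le2u_i$.
\end{theorem}

\begin{theorem}[prefill without a budget]\label{thm:prefill}
There is an algorithm that, given any input and any $\delta\in[1/N,1]$, has mean error at most $\delta$ with probability at least $1-1/N$. Its expected time is
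\[
\tO\Bigl(d\,\delta^{-3}\,\min\bigl\{C(e): L(e)\le\delta N/128\bigr\}\Bigr).
\]
A second algorithm has the same guarantee with $\delta^{-1}$ in place of $\delta^{-3}$ and the minimum taken over masks.
\end{theorem}

\textbf{Read.} The comparator may be chosen with the full attention matrix in hand. It therefore includes the mask produced by any backbone with any router. Tied scores cause no difficulty, since the analysis never identifies a top-$k$ set. For a mask with loss $L$ and area $C$, spending $\Lambda$ probes per row and tuning $\eta$ bounds the dropped mass by
\begin{equation}\label{eq:rate}
L+\tO\Bigl(\sqrt{LC/\Lambda}+C/\Lambda\Bigr).
\end{equation}

\subsection{The area of standard patterns}

\textbf{Setup.} At block size $B$, a \emph{tile} is a dyadic interval of $B$ rows and a \emph{block} is a dyadic interval of $B$ keys. The proof is in Appendix~\ref{app:areas}.

\textbf{Result.}

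\begin{proposition}\label{prop:areas}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If a mask meets on average $k\ge1$ blocks per tile at one block size $B$, then $C=O\bigl(k(N^2/B+NB)\bigr)$.
\item If at every block size $B$ it meets at most $k_B\ge1$ blocks in each tile, then $C=O\bigl(N\sum_Bk_B\min\{k_B,B\}\bigr)$. In particular $C=O(Nk^2J)$ if all $k_B\le k$.
\item If row $i$ keeps the first $\kappa_i$ keys in a backbone's order, and that order is one of the coordinate systems, then $C=O(N+\sum_i\kappa_i)$.
\item A union of $n\ge1$ columns and diagonals has $C=O(Nn)$. For $\beta\ge1$, the envelope $\min\{1,\beta/i\}$ has $C=O(N(\beta+J))$.
\item For any two envelopes, $C(\max\{e,e'\})\le2C(e)+2C(e')$.
\end{enumerate}
\end{proposition}

\textbf{Read.} At constant error, the existence of a good block mask at $B\approx\sqrt N$ already gives time $\tO(dkN^{3/2})$. Block sparsity at all scales gives near-linear time when $k$ is polylogarithmic. Neither case needs a backbone. Both dependences are tight (Remark~\ref{rem:blocks}), including the square in $Nk^2$. By (e), patterns can be combined, for example a backbone's top $k$, a drifting region that the backbone misses, and a diffuse background.

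\subsection{What a bit of information is worth}

\textbf{Setup.} Boxes are only one way to describe patterns. A \emph{rule} of width $W$ produces, on the arrival of row $i$, a function $e_i$ with values in $[0,1]$ and $\sum_xe_i(x)\le W$. For each level $W$, fix a nonempty finite family $\mathcal E_W$ of such rules, with code lengths $H(e)$ satisfying $\sum_{e\in\mathcal E_W}2^{-H(e)}\le1$.

\textbf{Result.}

\begin{theorem}\label{thm:bits}
Let $w<N$. With suitable keepers, the ladder makes $O(wmJ^2/\eta)$ expected probes per row, not counting the evaluation of the rules. With probability at least $1-N^{-2}$, for all choices of $e^W\in\mathcal E_W$,
\begin{equation}\label{eq:bits}
\sum_iu_i\;\le\;(1+\eta)\,L\Bigl(\min_{w\le W<N}e^W\Bigr)+\frac{76}{w}\sum_{w\le W<N}W\bigl(H(e^W)+3J\bigr).
\end{equation}
In every row, $\E_i\|\hat o_i-o_i\|\le4u_i+6/\sqrt m$.
\end{theorem}

\textbf{Read.} Suppose that, for each $W$, it takes $H_W$ bits to say where the attention lies to within $W$ keys per row. At constant error, not being told these bits costs $\tO(N+\sum_WWH_W)$ probes in total. Coarse information is expensive and fine information is cheap. Theorem~\ref{thm:online} is the case in which the bits describe loads, and there the keepers are also fast.

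\subsection{Where the cost comes from: lower bounds}

\textbf{Setup.} A \emph{probe algorithm} knows all the values and learns about the logits only through probes. It may be randomised, may probe the rows in any order, and may divide its budget among them in any way. Only position and lag coordinates are used here. Proofs are in Appendix~\ref{app:lower}.

\textbf{Result.}

\begin{theorem}[every miss curve]\label{thm:minimax}
Let $N\ge f_1\ge f_2\ge f_4\ge\dots\ge f_{N/2}\ge3$ and $1/N\le\delta\le1/20$. Consider the inputs that have a mask $M$ with $L(M)\le\delta N/8$ and $F_W(M)\le f_W$ for all $W$. Put
\[
Q=\max_{W<N}\;W\min\{f_W/\delta,\;N\}.
\]
The mask ladder has expected mean error at most $\delta$ on all these inputs, with $O(J^5Q)$ expected probes. Every probe algorithm with this error guarantee makes $\Omega(Q)$ expected probes on one of them.
\end{theorem}

The square-root term in \eqref{eq:rate} is also necessary, in the following range.

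\begin{theorem}[imperfect masks]\label{thm:sqrt}
Let $\Lambda\ge1$ be a power of two, $C_0\ge\max\{N,2^{13}\Lambda^2\}$, and $C_0/\Lambda\le L_0\le N/4$. There is a random input with a random mask $M$ such that $\E L(M)\le L_0$ and $\E C(M)=O(C_0)$, and every selector in the probe model with at most $\Lambda N$ expected probes has expected dropped mass at least
\[
\E L(M)+\tfrac16\sqrt{L_0C_0/\Lambda}.
\]
\end{theorem}

Backbones inspect the vectors themselves, so they are not probe algorithms. To cover them we use the Hitting Set conjecture of \citet{avw}, taken for bounded-error randomised algorithms. It states that there is no $\varepsilon>0$ such that, for every $c$, one can decide in time $O(n^{2-\varepsilon})$ whether every vector of $\mathcal A$ is orthogonal to some vector of $\mathcal B$, where $\mathcal A$ and $\mathcal B$ are lists of $n$ vectors in $\{0,1\}^{c\log n}$.

\begin{theorem}[all algorithms]\label{thm:hs}
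Assume this conjecture, and fix $\alpha\in(0,1]$ and $\varepsilon>0$. No algorithm with running time $\mathrm{poly}(d)\,N^{1+\alpha-\varepsilon}$ attains mean error $1/100$ with probability $2/3$ on every input that has a mask $M$ with $L(M)\le1$ and $C(M)\le3N^{1+\alpha}$.
\end{theorem}

\textbf{Read.} In the worst case for a given miss curve, no way of choosing which rows to expand from probed logits beats coin tosses by more than logarithmic factors. Even a perfect gate, which tells the selector for free whether it has missed, saves at most a factor $\tO(1/\delta)$ (Remark~\ref{rem:gate}). The remaining cost is that of finding where the attention went.

\subsection{Limitations}

\begin{enumerate}
\item \textbf{One head, on average.} We do not bound the error of a designated row or its propagation through later layers. In decoding, the reference is dense attention on the queries and keys of the actual run.
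\item \textbf{Worst-case optimality.} The lower bounds hold for classes of inputs. A particular input may have geometry that makes it easier than its area suggests. We do not analyse the margin router of \citet{rossi}, and nothing here contradicts its measured gains.
\item \textbf{No implementation.} The constants and logarithmic factors are large, and the ladder processes rows in sequence. We have not measured the miss curves of trained models.
\item \textbf{Diffuse heads.} The dependence on $\delta$ is settled for masks only. We do not know whether $\delta^{-3}$ is needed for general envelopes.
\end{enumerate}

\section*{Conclusion}

Budget expansion can be given a guarantee on the attention output without any model of score noise. It suffices to expand at random, at every scale, and to remember what each expansion finds. At constant mean error, the resulting cost is the area under the miss curve of the best pattern, up to logarithmic factors. No probe algorithm improves on this by more than logarithmic factors in the worst case. The natural next step is to measure these curves in trained models, with and without a backbone's ranking as a coordinate system.

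\appendix

\section{Step-by-step proof of the upper bounds}\label{app:upper}

\subsection{One read}

\begin{lemma}\label{lem:read}
Read a row with distribution $p$, normaliser $Z=\sum_xe^{z(x)}$ and output $o$ through $a$. Let $u$ be the uncovered mass and $Y=\hat Z/Z$, so that $\hat p=p/Y$ on $S$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\Prob(X=x,\ Y\le4)\ge p(x)/6$ for every covered $x$;
\item $\Prob(X=x,\ Y\ge\frac12)\le2p(x)$ for every $x$;
\item $\Prob(Y<\frac12)\le4u+1/N$;
\item $\E\|\hat o-o\|\le4u+6/\sqrt m$, and $\|\hat o-o\|\le2u$ if $a$ is $\{0,1\}$-valued.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y_x=p(x)/\pi(x)$ when $\pi(x)>0$. Then $Y=\sum_{x\in S}y_x$, and $x\in S$ is drawn with probability $y_x/Y$. A covered key has $\pi(x)=1$ or $y_x\le8/m$. In both cases $y_x\le1$.

(i) Given $x\in S$, the other terms of $Y$ have total mean at most $1$. They sum to at most $3$ with probability at least $2/3$, and then $Y\le4$. The probability is thus at least $\pi(x)\cdot\frac23\cdot y_x/4=p(x)/6$.

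(ii) The probability is at most $\pi(x)\cdot2y_x$, and is zero if $\pi(x)=0$.

(iii) We may assume $u<1/4$. Let $Y_c$ be the contribution of the covered keys, so $\E Y_c=1-u>3/4$. Its non-constant terms are independent and nonnegative, and their second moments sum to at most $\sum_xp(x)\cdot8/m=8/m$. From $e^{-t}\le1-t+t^2/2$ for $t\ge0$ we get $\E e^{\lambda(\E Y_c-Y_c)}\le e^{4\lambda^2/m}$ for $\lambda\ge0$. Taking $\lambda=m/32$ gives $\Prob(Y_c\le\E Y_c-\frac14)\le e^{-m/256}\le1/N$.

(iv) Let $G=\sum_{x\in S}y_xv_x=Y\hat o$. Since $\|\hat o\|\le1$, we have $\|\hat o-o\|\le|1-Y|+\|G-o\|$. In each of these two terms, the covered keys contribute a centred sum with second moment at most $8/m$. The uncovered keys contribute at most $2u$ in expectation. The total is at most $4u+2\sqrt{8/m}$. If $a$ is $\{0,1\}$-valued, then $o=(1-u)\hat o+uv$ for some $v$ with $\|v\|\le1$.
\end{proof}

\subsection{One keeper}

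A report $x$ at step $i$ is a \emph{correction} for a rule $e$ if $e_i(x)>a_i^W(x)$. We call a keeper \emph{sound} for $(\mathcal E_W,H)$ if, for every sequence of reports and every $e\in\mathcal E_W$,
\begin{equation}\label{eq:sound}
\#\text{corrections for }e\;\le\;H(e)+\gamma\cdot\#\text{reports}.
\end{equation}

\begin{lemma}[queues]\label{lem:queue}
Let $e$ be the envelope of a schedule with capacity $W$ and $F$ loads. The keeper of Step~4 satisfies \eqref{eq:sound} with $F$ in place of $H(e)$.
\end{lemma}

\begin{proof}
Charge a correction $x$ to a box held by the schedule that contains $x$ and has height $e_i(x)$. Let $b\le W$ be its size. The keeper does not store this box, because $a_i^W(x)<e_i(x)$. The report stores it, and it is still stored when each of the next $\lceil W/(\gamma b)\rceil$ reports arrives. So a stay of the box in the schedule that spans $R$ reports is charged at most $1+\gamma Rb/W$ times. There are $F$ stays. At each report the boxes held have total size at most $W$, so the terms $Rb/W$ sum to at most the number of reports.
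\end{proof}

\begin{lemma}[voting]\label{lem:vote}
Every family $(\mathcal E_W,H)$ has a sound keeper with $\sum_xa_i^W(x)\le2W/\gamma$.
\end{lemma}

\begin{proof}
Give rule $e$ the initial weight $2^{-H(e)}$. Let $a_i^W(x)$ be the least $t\in[0,1]$ such that the rules with $e_i(x)>t$ hold at most a $\gamma/2$ fraction of the current weight. For every smaller $t$ the fraction exceeds $\gamma/2$. Hence the weighted mean of $e_i(x)$ is at least $\frac\gamma2a_i^W(x)$, and summing over $x$ gives the size bound.

On a report, double the weight of every rule for which it is a correction. The total weight starts at most $1$, and each report multiplies it by at most $1+\gamma/2\le2^\gamma$. The final weight of $e$ is $2^{\#\text{corrections}-H(e)}$, which gives \eqref{eq:sound}.
\end{proof}

\subsection{The whole ladder}

\begin{proposition}\label{prop:ladder}
If $w<N$ and every keeper is sound, then with probability at least $1-N^{-2}$ inequality \eqref{eq:bits} holds for all choices of $e^W\in\mathcal E_W$.
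\end{proposition}

\begin{proof}
\emph{Concentration.} Fix a level $W$ and a rule $e\in\mathcal E_W$. Let $K$ count the corrections for $e$, and let $K'$ count the other reports to level $W$. Let $\mu_i$ and $\mu_i'$ be the $\Prob_i$-probabilities of these two kinds of report at step $i$. Since $1-\mu/2\le e^{-\mu/2}$ and $1+\mu\le e^\mu$, conditioning step by step gives
\[
\E\,2^{-K}e^{\sum_i\mu_i/2}\le1,\qquad \E\,2^{K'}e^{-\sum_i\mu_i'}\le1 .
\]
Put $\bar H=H(e)+3J$. By Markov's inequality, outside an event of probability $2\cdot2^{-\bar H}$,
\begin{equation}\label{eq:conc}
\sum_i\mu_i\le2(K+\bar H),\qquad K'\le2\sum_i\mu_i'+\bar H .
\end{equation}
The failure probabilities sum to at most $2JN^{-3}\le N^{-2}$ over all rules and levels. Assume from now on that \eqref{eq:conc} holds for all of them. Soundness and $\gamma\le\frac12$ give $K\le2\bar H+2\gamma K'$, and therefore
\begin{equation}\label{eq:balance}
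\sum_i\mu_i\le(6+4\gamma)\bar H+8\gamma\sum_i\mu_i' .
\end{equation}

\emph{The mass lost down to each level.} Now choose a rule $e^W$ for each level, and put $e^*=\min_We^W$. Let $\mathcal D_i^W$ be the set of keys $x$ such that $p_i(x)>e^*_i(x)$, or $x$ is not covered by $a_i^{W'}$ for some level $W'\ge W$. Put $D_W=\sum_ip_i(\mathcal D_i^W)$. The sets grow as $W$ decreases, and
\[
D_N=L(e^*),\qquad \sum_iu_i\le D_w .
\]
Fix $W<N$. Write $r=w/W$ for its audit probability, and take $e=e^W$ in \eqref{eq:balance}.

\emph{New losses cause corrections.} Let $x\in\mathcal D_i^W\setminus\mathcal D_i^{2W}$. Then $a_i^{2W}$ covers $x$, and $e_i(x)\ge p_i(x)>8a_i^W(x)$. Suppose an audit draws $x$ and has $Y\le4$. Then $\hat p(x)\ge p_i(x)/4>2a_i^W(x)$, so $x$ is reported, and the report is a correction. By Lemma~\ref{lem:read}(i),
\begin{equation}\label{eq:good}
\sum_i\mu_i\ge\frac r6\,(D_W-D_{2W}).
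\end{equation}

\emph{Other reports come from old losses.} Suppose $X$ is reported, is not a correction, and $Y\ge\frac12$. Then \eqref{eq:report} gives $p_i(X)\ge\hat p(X)/2>a_i^W(X)\ge e_i(X)$, so $X\in\mathcal D_i^{2W}$. Given an audit, this has probability at most $2p_i(\mathcal D_i^{2W})$ by Lemma~\ref{lem:read}(ii). The keys not covered by $a_i^{2W}$ also lie in $\mathcal D_i^{2W}$. So the remaining case $Y<\frac12$ has probability at most $4p_i(\mathcal D_i^{2W})+1/N$ by Lemma~\ref{lem:read}(iii). Hence
\begin{equation}\label{eq:bad}
\sum_i\mu_i'\le r\,(6D_{2W}+1).
\end{equation}

\emph{The recursion.} Insert \eqref{eq:good} and \eqref{eq:bad} into \eqref{eq:balance}. Using $\gamma=\eta/(576J)$ and $\bar H/r\ge1$,
\[
D_W\le(1+288\gamma)D_{2W}+(36+24\gamma)\frac{\bar H}r+48\gamma
\le\Bigl(1+\frac\eta{2J}\Bigr)D_{2W}+\frac{38\,W}{w}\bigl(H(e^W)+3J\bigr).
\]
There are at most $J$ levels, and $(1+\frac\eta{2J})^J\le e^{\eta/2}\le1+\eta\le2$. Iterating gives \eqref{eq:bits}.
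\end{proof}

\subsection{The theorems}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Use the keepers of Lemma~\ref{lem:vote}. Each level costs $O(wm/\gamma)$ expected probes per row. Apply Proposition~\ref{prop:ladder} and Lemma~\ref{lem:read}(iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
For $w=N$ the ladder is exact, so let $w<N$. Let $\mathcal E_W$ be the family of all schedules of capacity $W$, each viewed as the rule that produces its envelope. A schedule with $F$ loads is specified by $F$ triples (box, first step, last step), out of $P=O(N^3J)$ possible triples. Give it the code length $H=(F+1)\log_2(2P)$. Then $\sum2^{-H}\le\sum_FP^F(2P)^{-F-1}\le1$. Since $H\ge F$, the keepers are sound by Lemma~\ref{lem:queue}.

Work on the event of Proposition~\ref{prop:ladder}. Given any envelope $e$, let $e^W$ be the envelope of a schedule attaining $F_W(e)$. At a step served by all these schedules, $\min_We_i^W\ge e_i$. Any other step adds at most $1$ to the loss. Thus
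\[
L\Bigl(\min_We^W\Bigr)\le L(e)+\sum_{w\le W<N}F_W(e)\le L(e)+C_w(e)/w .
\]
Also $\sum_WW(H(e^W)+3J)=O(JC_w(e))$, and \eqref{eq:oracle} follows. Boxes of height below $1$ do not help to serve a mask, so the same proof applies to the mask ladder. The output bounds are Lemma~\ref{lem:read}(iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefill}]
Take $\eta=1$ and $m=\max\{256\ln N,(384/\delta)^2\}$. For $w=1,2,4,\dots,N$, run the ladder afresh. After each run, sample $n=\lceil32\delta^{-1}\ln N\rceil$ rows uniformly with replacement and compute them exactly. Accept the run if their average error is at most $\delta/2$. The run with $w=N$ is exact, so some run is accepted.

Row errors lie in $[0,2]$. By the multiplicative Chernoff bound, a run with mean error above $\delta$ is accepted with probability at most $e^{-n\delta/16}\le N^{-2}$. A union bound over the runs proves correctness.

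Now let $L(e)\le\delta N/128$. By Theorem~\ref{thm:online}, the expected mean error of a run is at most
\[
\frac{8L(e)}N+O\Bigl(\frac{JC(e)}{wN}\Bigr)+\frac4{N^2}+\frac6{\sqrt m}
\le\frac{3\delta}{32}+O\Bigl(\frac{JC(e)}{wN}\Bigr).
\]
This is at most $\delta/8$ once $w\ge w^*$, where $w^*=\Theta(JC(e)/(\delta N))$. By Markov's inequality, each such run is rejected with probability at most $1/4$. The time bound only doubles from one run to the next, so the runs take expected time $\tO(dNw^*m)=\tO(dC(e)/\delta^3)$. The tests take $\tO(dN/\delta)$, and $N\le C(e)$. Using the mask ladder removes the factor $m$.
\end{proof}

\section{Computing areas}\label{app:areas}

\begin{proof}[Proof of Proposition~\ref{prop:areas}]
We use that the powers of two below $t$ sum to less than $2t$, and that those below $N$ sum to less than $N$.

(a) Let tile $t$ meet $k_t$ blocks. Load them if $Bk_t\le W$, and otherwise leave the $B$ rows of the tile unserved. The tile contributes at most $Nk_t+2B^2k_t$ to the area. Sum over the $N/B$ tiles.

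(b) Let $t$ range over the tiles of all sizes. Write $B_t$ for the length of $t$ and $k_t$ for the number of blocks of that length which the mask meets in $t$. Say that $t$ \emph{fits} if $B_tk_t\le W$. Starting from the tile of all rows, halve tiles until they fit or are single rows. A fitting tile costs at most $\min\{k_t,B_t\}$, by loading its blocks or leaving it unserved. A single row that does not fit costs $1$. Each half of $t$ meets at most $2k_t$ blocks of its own size. Charging fitting tiles to their parents gives
\[
F_W\le4\sum_{t:\,B_tk_t>W}\min\{k_t,B_t\},\qquad\text{so}\qquad
\sum_WWF_W\le8\sum_tB_tk_t\min\{k_t,B_t\}.
\]
There are $N/B$ tiles of length $B$.

(c) Hold the box of ranks $1,\dots,W$ with height $1$. Then $F_W\le1+\#\{i:\kappa_i>W\}$.

(d) Columns and diagonals are boxes of size $1$. So $F_W\le n$ for $W\ge n$, and $F_W\le N$ otherwise. For the diffuse envelope, at steps $2^{j-1}<i\le2^j$ hold the positions $1,\dots,2^j$ with the least allowed height that is at least $\min\{1,2\beta/2^j\}$. This box has size at most $4\beta$, so $F_W\le J+1$ for $W\ge4\beta$.

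(e) Running two schedules side by side gives $F_{2W}(\max\{e,e'\})\le F_W(e)+F_W(e')$. Also $F_1\le N$.
\end{proof}

\section{Hidden needles: constructions and lower bounds}\label{app:lower}

Put $T=4\ln N$. In every input below, the largest logit of each row exceeds all others by at least $T$. Its key therefore holds all but $N^{-3}$ of the mass. In the probe model we may specify the logits directly, since every matrix of logits arises with $d=N$.

\subsection{Every miss curve}

Let $W\le N/4$, $F$ and $s$ be powers of two with $Fs\le N/2$. Key $1$ is a sink, with logit $T$ in every row and value $0$. Every other key has value $1$ and default logit $0$. The \emph{window} is $\{W+1,\dots,2W\}$.

Split the last $N/2$ rows into $F$ equal \emph{epochs}, and each epoch into $s$ groups of $g=N/(2Fs)$ consecutive rows. A \emph{cell} is a pair consisting of a group and a window key. Independently, each epoch is empty with probability $1/2$. Otherwise one of its $sW$ cells, chosen uniformly, is a \emph{needle}: that key has logit $2T$ in the rows of that group.

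Let $M$ keep the top key of each row. Then $L(M)\le N^{-2}$. Its miss curve is at most $2F+1$ everywhere, and at most $1$ at capacities $2W$ and above.

\begin{lemma}\label{lem:hard}
On this random input, a probe algorithm with at most $FsW/4$ expected probes has expected mean error at least $1/(10s)$.
\end{lemma}

\begin{proof}
Fix an epoch, and condition on the other epochs and on the algorithm's coins. Let $S$ be the set of the epoch's cells that are probed when it is empty. If the needle is placed at a cell outside $S$, the run is the same as in the empty case. The correct outputs on that cell's group differ by at least $0.9$ between the two cases, so the two total errors on the group sum to at least $0.9g$. Averaging over the cells, the conditional expected error in the epoch is at least $0.45g\,(1-|S|/(sW))$.

Each epoch is empty with probability $1/2$, so the expected number of probes is at least $\frac12\sum_{\text{epochs}}\E|S|$. Hence $\sum\E|S|\le FsW/2$, and the expected total error is at least $0.45gF/2\ge N/(10s)$.
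\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Lower bound.} Since $f$ is nonincreasing, some $W\le N/4$ has $W\min\{f_W/\delta,N\}\ge Q/2$. Let $s$ be the power of two in $[\frac1{20\delta},\frac1{10\delta})$. Let $F$ be the largest power of two that is at most $\min\{f_W/3,N/(2s)\}$. Then $F\ge1$ and $2F+1\le f_W$, so every input of the construction lies in the class. Since $1/(10s)>\delta$, Lemma~\ref{lem:hard} forces more than $FsW/4=\Omega(Q)$ expected probes.

\emph{Upper bound.} Take $\eta=1$. Let $w$ be the least power of two above $cJ^2Q/N$, for a large constant $c$. If this is at least $N$, use $w=N$, which is exact. Otherwise every $W\ge w$ has $WN>Q$, and hence $Wf_W\le\delta Q$. The term $W=N/2$ shows that $N\le2\delta Q$. So $C_w(M)\le(J+2)\delta Q$, and the last term of \eqref{eq:oracle} is at most $\delta N/8$. The expected mean error is at most $\frac2N(\frac{\delta N}4+\frac{\delta N}8+\frac1N)\le\delta$. The expected number of probes is $O(NwJ^3)=O(J^5Q)$.
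\end{proof}

\begin{remark}[block masks]\label{rem:blocks}
Take $s=1$, error $1/20$, and $k$ a power of two. For $k\le B\le\sqrt N$, choose $W=N/4$ and $F=Nk/(2B)$. Then $M$ meets at most $k+1$ blocks per tile at size $B$, and Lemma~\ref{lem:hard} gives $\Omega(N^2k/B)$ probes. For $k\le\sqrt N/2$, choose $W=k^2$ and $F=N/2$. At every size $B$, the mask then meets at most $1+\min\{B,\lceil k^2/B\rceil\}\le k+1$ blocks per tile, and $\Omega(Nk^2)$ probes are needed.
\end{remark}

\begin{lemma}\label{lem:hits}
Suppose that each of several zones of $n$ keys has a uniformly random marked key, independently of the others and of all side information. If each probe tests at most one key of one zone, the expected number of marks found is at most $4\,\E[\#\text{probes}]/n$.
\end{lemma}

\begin{proof}
Each of the first $n/2$ distinct tests in a zone succeeds with conditional probability at most $2/n$. At most $2\,\#\text{probes}/n$ zones receive more tests than that.
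\end{proof}

\begin{remark}[a perfect gate]\label{rem:gate}
Take $s=1$, and tell a selector which epochs are nonempty. It then always knows whether it has missed the needle. By Lemma~\ref{lem:hits}, $FW/16$ expected probes find at most $F/4$ of the $F/2$ expected needles, so the expected dropped mass exceeds $N/10$. Taking $F$ of order $f_W$, such a selector still needs $\Omega(\max_WWf_W)$ probes on the class of Theorem~\ref{thm:minimax}. This is $\Omega(\delta Q)$.
\end{remark}

\subsection{Imperfect masks}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
\emph{Construction.} Let $F$ be the largest power of two at most $C_0/\Lambda$, and $s$ the largest power of two at most $\sqrt{L_0/F}$. Put $W=2^{12}\Lambda$, $n=N/(2F)$ and $\theta=s^2/n$. The hypotheses give $F\ge2^{13}\Lambda$, $1\le s\le W$, $2W\le N/4$ and $\theta\le1/2$.

Keep the sink, the window and the $F$ epochs, which now have $n$ rows each. Split the window into $s$ equal intervals. Each epoch chooses one of them uniformly as its \emph{real region}. Each row of an epoch is \emph{active} with probability $\theta$, and then has logit $2T$ at a uniform window key, its \emph{local needle}. Each row of an epoch also marks a uniform key of $(N/4,N/2]$. All these choices are independent. A local needle is \emph{real} if it lies in the real region. In an active row whose local needle is not real, the marked key gets logit $3T$.

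Let $M$ keep the real needle in rows that have one, and the sink in all other rows. The expected number of real needles is $Fs$, and $\E L(M)\le Fs^2-Fs+N^{-2}\le L_0$. At capacities up to $W/s$, the expected miss curve is at most $2Fs+1$. From $2W/s$ to $W$ it is at most $F+1$, by holding the sink and the real region. Above $W$ it is at most $1$. So $\E C(M)=O(N+FW)=O(C_0)$.

A row-by-row comparison shows that the selector's dropped mass exceeds $L(M)$ by at least
\begin{equation}\label{eq:excess}
\#\text{real needles}-\#\text{real needles probed}-\#\text{marks probed}-1 .
\end{equation}
By Lemma~\ref{lem:hits}, at most $16\Lambda$ marks are probed in expectation.

\emph{Exceptional epochs.} Call an epoch \emph{exceptional} if one of its marks is probed or it receives more than $2^8\Lambda n$ probes. The expected number of exceptional epochs is at most $16\Lambda+F/128\le F/64$. The number of real needles in an epoch is binomial with mean $s$, so its second moment is at most $2s^2$. By Cauchy--Schwarz, the exceptional epochs contain at most $\sqrt{2Fs^2\cdot F/64}\le0.18Fs$ real needles in expectation.

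\emph{The other epochs.} Fix an epoch. Consider the run on the modified input in which its marked keys all have logit $0$, stopped before it exceeds $2^8\Lambda n$ probes in the epoch. If the epoch is not exceptional, this run coincides with the true one. In the modified run, each probe in the epoch finds a new local needle with conditional probability at most $(\theta/W)/(1-\theta)\le2\theta/W$. So it finds at most $2^8\Lambda n\cdot2\theta/W=s^2/8$ local needles in expectation. The real region is independent of this run and of the local needles. Hence at most $s/8$ of those found are real, in expectation.

The expectation of \eqref{eq:excess} is therefore at least $(1-0.18-0.125)Fs-16\Lambda-1\ge Fs/2$. Finally $Fs/2\ge\frac14\sqrt{L_0F}\ge\frac16\sqrt{L_0C_0/\Lambda}$.
\end{proof}

\subsection{Algorithms that see the vectors}

\begin{proof}[Proof of Theorem~\ref{thm:hs}]
Suppose such an algorithm exists. Take lists $\mathcal A$ and $\mathcal B=(b_1,\dots,b_n)$ in dimension $d_0=O(\log n)$. By duplicating vectors we may assume $n=2^\ell$. Put $N=2n$, and let $R$ be the largest power of two at most $n^\alpha$.

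\emph{One call.} Token $x\le n$ has key $(b_x,x,0)$. Its value $v_x\in\{\pm\ell^{-1/2}\}^\ell$ encodes $x-1$ in binary. The later tokens have key $(0,0,1)$ and value $0$. Split the last $n$ rows into $R$ equal groups of consecutive rows, and assign a vector $a\in\mathcal A$ to each group. The rows of the group have query
\[
-T\,\bigl(na,\ 1,\ n(d_0+2)\bigr).
\]
The first $n$ rows use the same query with $a=0$. The logit of key $x\le n$ is $-T(n\langle a,b_x\rangle+x)$. These are distinct multiples of $T$, and the later keys have logits smaller by at least $T$. So the top key of the first $n$ rows is key $1$. The top key of a group is the first $x$ with $b_x\perp a$, if there is one. The mask of top keys has loss at most $1$ and needs at most $R+1$ loads at every capacity. Its area is at most $N(R+2)\le3N^{1+\alpha}$, so the algorithm applies.

Call the run successful if its mean error is at most $1/100$. Average the outputs within each group. In a successful run, the mean distance from a group's average to the value of its top key is at most $1/50+2N^{-3}\le1/40$. So the distance is at most $1/4$ for at least nine tenths of the groups. For these groups, the signs of the average are wrong in at most $\ell/16$ coordinates. A Hamming ball of radius $\ell/16$ has at most $\sqrt n$ points. For each group we test all the corresponding indices for orthogonality to $a$.

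\emph{Repeating the call.} Maintain the set $\mathcal A'$ of vectors with no verified orthogonal partner. In each call, spread $r=\min\{R,|\mathcal A'|\}$ of them evenly over the groups, so that each gets at least $R/(2r)$ groups. If every vector has a partner, a successful call fails on at most $r/5$ of them. Thus $t=O(n/R+\log n)$ successful calls empty $\mathcal A'$. Make up to $10t$ calls, and answer yes exactly when $\mathcal A'$ becomes empty. A yes answer is always right. On a yes instance the expected number of calls needed is at most $3t/2$, so the answer is yes with probability at least $0.85$.

The total time is
\[
\tO\Bigl((n/R+\log n)\bigl(n^{1+\alpha-\varepsilon}+n+R\sqrt n\bigr)\Bigr)=\tO\bigl(n^{2-\min\{\varepsilon,\alpha,1/2\}}\bigr).
\]
The saving in the exponent does not depend on $d_0/\log n$, which contradicts the conjecture.
\end{proof}

\end{document}
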